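# A quadratic threshold for the bundle size of deterministic selection rules in a DC bundle method

Claude

*Autonomous unpublished manuscript*

**Abstract** The DC bundle algorithm of Kanzow and Neder obtains each search direction from a run of null steps in which only the cuts with positive multipliers are kept. We determine, up to a constant factor, how many cuts must be kept to make these runs short when the dimension $n$ is fixed and the tolerance $\delta$ tends to zero. The proximal parameter is fixed and the subgradients are bounded. We consider all deterministic rules that keep the cuts with positive multipliers, never restore a deleted cut, and do not aggregate. If $n\ge 8$ and a rule stores at most $n^2/8-2$ cuts, its worst-case number of consecutive null steps is at least a positive power of $1/\delta$. An explicit rule with $2n^2+5n+4$ cuts needs only $O(\log^{3n+3}(1/\delta))$ null steps. Corresponding bounds are derived for the complete DC algorithm.

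**Keywords** DC optimization · Bundle method · Subgradient selection · Null steps · Lower complexity bounds

## 1 Introduction

Consider the DC program

$$\min_{x\in\mathbb R^n} f(x):=g(x)-h(x) \tag{1.1}$$

with convex functions $g,h:\mathbb R^n\to\mathbb R$. The DC bundle algorithm (DCBA) of Kanzow and Neder [7] linearizes $h$, applies a bundle method to the resulting convex function up to the first serious step, and then performs a line search. If $f$ is bounded from below, DCBA with tolerance $\delta$ stops at an approximate critical point [7, Theorem 3.7]. The proof bounds the number of outer iterations by $O(1/\delta)$. It does not count the null steps, although each of them costs a subgradient and a quadratic program.

Their number depends on which cuts remain in the bundle. DCBA uses subgradient selection [8]: it keeps the new cut and those with positive multipliers, so that $n+2$ places suffice. Standard arguments [5, 6, 9] then give $O(1/\delta)$ consecutive null steps, independently of $n$. Better bounds are known under additional structure. Zhou, Gupta and Udell [16] prove linear convergence of a closely related scheme for polyhedral functions, at a rate depending on the polytope. Lin and Zhang [13] treat piecewise smooth functions, and Liao and Zheng [12] Hölder smooth ones. The lower bound of Li and Pan [11] for weakly convex problems concerns the dimension-free regime. These results leave open what a larger or better chosen bundle can achieve for general convex functions in fixed dimension.

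We study this question for all deterministic selection rules, in the sense of Definition 2.2 below. Let $L$ bound the norms of the computed subgradients.

- If $n\ge8$ and a rule stores at most $M\le n^2/8-2$ cuts, then for large $L^2/\delta$ it can be forced to take $\frac12(L^2/\delta)^{\alpha}$ consecutive null steps, where $\alpha\ge 1/(64n^2)$. For $n\le M\le n^2/16-1$, the exponent is at least a constant multiple of $n/M$ (Corollary 3.4).
- There is a rule with $2n^2+5n+4$ cuts that takes $O(\log^{3n+3}(2+L^2/\delta))$ consecutive null steps on every convex function (Theorem 4.4).

Hence the smallest bundle size that permits a polylogarithmic bound is of order $n^2$. For large $n$, no deterministic selection rule with linearly many cuts achieves such a bound. The same threshold governs the total number of null steps of DCBA (Theorem 3.5 and Corollary 4.5).

The obstruction comes from the proximal choice of the trial points. Vaidya's method [15] chooses them differently, and it converges linearly with $O(n)$ cuts. Our bound is therefore of a different kind from the memory–query tradeoffs in [3, 14], which apply to arbitrary algorithms with fewer than about $n^2$ bits. Nesting a hard instance inside another one is familiar from the examples of Klee and Minty [10] and of De Loera, Haddock and Rademacher [4]. Those examples address one pivot rule in growing dimension, whereas here the dimension is fixed and the rule is arbitrary. The upper bound uses determinant doubling, as in the construction of barycentric spanners [1], and a support reduction in the spirit of the quantitative Helly theorem [2].

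Section 2 describes the method and collects basic estimates. The lower bounds are proved in Sect. 3 and the upper bounds in Sect. 4. Section 5 discusses the scope of the results.

## 2 Preliminaries

### 2.1 The DC bundle algorithm and selection rules

Fix $m\in(0,1)$, $\mu\in(0,m]$ and $\delta>0$. At the iterate $x^l$, DCBA chooses $w^l\in\partial h(x^l)$ and applies the following procedure to the convex function

$$\phi(y):=g(x^l+y)-g(x^l)-(w^l)^Ty .$$

Note that $\phi(0)=0$. A point $y^j$ and a subgradient $s^j\in\partial\phi(y^j)$ define the *cut* $\ell_j(y):=\phi(y^j)+(s^j)^T(y-y^j)$. For a probability vector $\lambda$, put

$$s(\lambda):=\sum_j\lambda_js^j,\qquad \Theta(\lambda):=\sum_j\lambda_j\ell_j(0)-\tfrac12\|s(\lambda)\|^2 .$$

**Algorithm 2.1** (One call of the bundle method)

(S.0) Set $y^0:=0$, choose $s^0\in\partial\phi(0)$, and set $J_1:=\{0\}$, $k:=1$.

(S.1) Let $\lambda^k$ maximize $\Theta$ over the probability vectors supported in $J_k$. Set $y^k:=-s(\lambda^k)$ and $\zeta_k:=\max_{j\in J_k}\ell_j(y^k)$.

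(S.2) If $|\zeta_k|<\delta$, terminate DCBA.

(S.3) If $\phi(y^k)\le m\zeta_k$, return $(y^k,\zeta_k)$ ("serious step").

(S.4) ("Null step") Choose $s^k\in\partial\phi(y^k)$ and a set $R_k$ with $\operatorname{supp}\lambda^k\subseteq R_k\subseteq J_k$. Set $J_{k+1}:=R_k\cup\{k\}$, $k\leftarrow k+1$, and go to (S.1).

After a serious step, DCBA moves to $x^{l+1}=x^l+\tau_ly^k$ with a stepsize $\tau_l\ge1$ satisfying

$$f(x^{l+1})\le f(x^l)+\mu\tau_l^2\zeta_k. \tag{2.1}$$

For $R_k=\operatorname{supp}\lambda^k$, this is [7, Algorithm 3.1] with the termination test [7, (3.4)], up to a shift of indices.

**Definition 2.2** A *selection rule* is a deterministic procedure that chooses $R_k$, and $\lambda^k$ if it is not unique, from the cuts computed so far in the current call. It has *size* $M$ if $|J_k|\le M$ holds in every run.

The rule may inspect the new cut before deleting old ones, and its computational effort is not restricted. Since (S.1) always has a solution with at most $n+1$ positive entries, the rule of [7] can be run with size $n+2$.

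### 2.2 Basic estimates

By duality, $y^k$ is the unique minimizer of $\max_{j\in J_k}\ell_j+\frac12\|\cdot\|^2$, and $\lambda^k$ is a corresponding multiplier. Write

$$v_k:=\Theta(\lambda^k)=\zeta_k+\tfrac12\|y^k\|^2,\qquad e_{jk}:=\ell_j(y^k)-\zeta_k,\qquad G_k:=\phi(y^k)-\zeta_k .$$

Then $e_{jk}\le G_k=e_{kk}$ for all $j$. Moreover, $e_{jk}\le0$ for $j\in J_k$, with equality if $\lambda^k_j>0$. Expanding the square gives, for every probability vector $\lambda$,

$$\sum_j\lambda_je_{jk}=\Theta(\lambda)-v_k+\tfrac12\|s(\lambda)+y^k\|^2. \tag{2.2}$$

The following estimates are standard, cf. [5, 9].

**Lemma 2.3** *Let $\|s^j\|\le L$ for all $j$. Then $-L^2/2\le v_k\le0$. If iteration $k$ is a null step, then*

$$(1-m)\delta<G_k\le2L^2,\qquad v_{k+1}-v_k\ge\frac{G_k^2}{8L^2},\qquad\lambda_k^{k+1}>0 .$$

*Proof* The values $v_k$ are nondecreasing because $\operatorname{supp}\lambda^k\subseteq J_{k+1}$. Further, $v_1=-\|s^0\|^2/2$, and $v_k\le0$ because $\ell_j(0)\le0$.

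In a null step, $G_k>(1-m)|\zeta_k|\ge(1-m)\delta$. From $\|y^k\|\le L$ we get $\ell_k(y^k)\le L^2$ and $\zeta_k\ge-L^2$, so $G_k\le 2L^2$. Give weight $\gamma:=G_k/(4L^2)$ to the cut $k$ and weight $1-\gamma$ to $\lambda^k$. Then (2.2) yields

$$v_{k+1}\ge v_k+\gamma G_k-2\gamma^2L^2=v_k+G_k^2/(8L^2).$$

In particular, $\lambda^{k+1}$ is not supported in $J_k$. □

## 3 A lower bound for all selection rules

We first analyze a game about projections, which lends itself to an induction over hyperplanes. It is translated into runs of Algorithm 2.1 in Sect. 3.2.

### 3.1 A projection game

Fix a *target* $o\in\mathbb R^n$. In this subsection, a cut is any affine function and a bundle is a finite set $\mathcal J$ of cuts. The *current point* $y(\mathcal J)$ is the projection of $o$ onto $\{y\mid e(y)\le0\ \forall e\in\mathcal J\}$.

In each round, an adversary *presents* a cut $e$ that is positive at the current point, which we call the *contact point* of $e$. A selector then chooses $\mathcal R\subseteq\mathcal J$ with $y(\mathcal R)=y(\mathcal J)$, and the next bundle is $\mathcal R\cup\{e\}$. By the KKT conditions, $\mathcal R$ is admissible if and only if $o-y(\mathcal J)$ is a nonnegative combination of gradients of cuts in $\mathcal R$ that vanish at $y(\mathcal J)$.

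The adversary will use $r$ orthogonal planes and repeatedly present a special cut, called a floor, in one of them. The selector can end this process early only by holding one floor from each plane. Between two floors, the adversary plays a small copy of the whole game inside a hyperplane. The copy costs one dimension, but ending it early takes $r$ further places in the bundle.

The symbols $O(\cdot)$ and $o(\cdot)$ below refer to $N\to\infty$. They depend on $n$, but are uniform in all other data and in the moves of the selector.

**Proposition 3.1** *Let $r\ge2$, $d\ge0$ and $n\ge2r+d$ be integers, and let the integer $N$ be sufficiently large in terms of $n$. Write $y=(x,t)\in\mathbb R^{n-1}\times\mathbb R$. Let $\sigma\ge1$, $D\ge\sigma N^{18d^2}$ and $o=(0,-D)$, and let the initial bundle consist of a positive multiple of $-t$. Then the adversary has a strategy that ends after finitely many rounds and guarantees the following.*

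*(P1) Every presented cut has the form $\psi(x)-\sigma t$ with $|\psi(0)|+\|\nabla\psi\|=O(N^{14d})$.*

*(P2) Every current point, including the final one, satisfies $\|x\|=O(1)$ and $0\le\sigma t\le1$.*

*(P3) At its contact point, a presented cut is at least $1.9$ and strictly exceeds every other presented cut, earlier or later.*

*(P4) At the final point, every presented cut is at most $1.1$.*

*(P5) For some $\chi\in\{0,\dots,d\}$, there are at least $N^{d-\chi}-1$ rounds, and some bundle contains at least $\chi r$ presented cuts.*

*Proof* We use induction on $d$. For $d=0$, the adversary stops at once. Let $d\ge1$.

*Step 1: Notation.* Set

$$\eta:=N^{-4},\qquad\theta:=N^{-9},\qquad K:=N^{14d},\qquad\epsilon:=\sigma/D\le\theta^2,\qquad u_i:=2i\eta .$$

We write $u:=\sigma t$ and $[x,u]:=(x,u/\sigma)$.

Fix $r$ mutually orthogonal planes in $\mathbb R^{n-1}$, each with polar coordinates. The play consists of at most $N$ cycles. Cycle $i$ uses one of the planes, and consecutive cycles use different ones. Let $z_i$ be the unit vector with polar angle $i/N$ in the plane of cycle $i$, and put $\xi_i:=z_i^Tx$. Distinct cycles in the same plane satisfy

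$$0\le z_i^Tz_l\le1-\tfrac13N^{-2}. \tag{3.1}$$

Choose the first plane arbitrarily, and translate $x$ so that the play starts at $p_0:=[-z_1,0]$. The target becomes $o=(-z_1,-D)$, and (P1)–(P5) are unaffected. For $p=(x_p,t_p)$ with $t_p\ge0$, define $\epsilon_p:=\sigma/(D+t_p)\le\epsilon$ and

$$A_p(y):=\epsilon_p(o-p)^T(y-p)=\sigma t_p-u-\epsilon_p(x_p+z_1)^T(x-x_p). \tag{3.2}$$

If all cuts of a bundle are nonpositive at $p$, and $A_p$ is a nonnegative combination of those vanishing there, then $p$ is the current point.

*Step 2: The strategy.* Cycle $i$ starts at a point $p_{i-1}=[x_i-z_i,u_{i-1}]$, where $x_i$ is orthogonal to the plane of the cycle. Put

$$q_i:=[x_i+z_i,\,u_{i-1}],\qquad w_i:=[x_i+(1-\eta)z_i,\,u_{i-1}+\eta].$$

The adversary proceeds as follows.

1. It presents the *floor* $a_i:=u_{i-1}-u+1-\xi_i$.
2. It presents $c_i:=a_i+2K(A_{w_i}-a_i)$.
3. It carries out the inner play described below.
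4. It inspects the bundle. If $i<N$ and some other plane has no floor in the bundle, it assigns such a plane to cycle $i+1$. Otherwise, cycle $i$ is the last one. It sets $p_i:=[x_i+(1-2\eta)z_i,u_i]$, except that the component in the plane of cycle $i+1$, if there is one, is replaced by $-z_{i+1}$. It then presents $b_i:=a_i+\frac2\eta(A_{p_i}-a_i)$.

The floor $a_i$ equals $2$ at $p_{i-1}$ and vanishes at $q_i$, $w_i$ and $p_i$. The two differences used above depend on $x$ only. For bounded $x$, (3.2) gives

$$A_{w_i}-a_i=\xi_i-1+\eta+O(\epsilon),\qquad A_{p_i}-a_i=\xi_i-1+2\eta+O(\epsilon), \tag{3.3}$$

and both have the gradient $z_i+O(\epsilon)$ with respect to $x$.

The inner play takes place in the hyperplane $E:=\{a_i=0\}$, whose normal is $(z_i,\sigma)$. Let $o'$ be the projection of $o$ onto $E$. On $E$ we have $A_{w_i}-a_i=\epsilon_{w_i}(o'-w_i)^T(y-w_i)$. Projecting the gradient of the left-hand side onto the direction space of $E$ shows that

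$$\beta:=\epsilon_{w_i}\|o'-w_i\|=\frac{\sigma}{\sqrt{1+\sigma^2}}+O(\epsilon)\in[\tfrac12,2].$$

Introduce Cartesian coordinates $(x',t')$ on $E$, with origin $w_i$ and unit of length $\theta$, such that $o'=(0,-D')$ with $D'=\beta/(\epsilon_{w_i}\theta)$. Then $A_{w_i}-a_i=-\beta\theta t'$ on $E$. In particular, $c_i$ restricts to a positive multiple of $-t'$. The number $\sigma':=\frac23K\beta\theta$ satisfies

$$\sigma'\ge1,\qquad \sigma'/D'\le K\epsilon\le N^{-18(d-1)^2}.$$

Hence the strategy for $d-1$ is available in $E$, with $c_i$ as the initial cut. Whenever it calls for a cut $\psi'(x')-\sigma't'$, the adversary presents the *inner cut*

$$a_i+K(A_{w_i}-a_i)+\tfrac32\psi'(x'(x)). \tag{3.4}$$

Here $x'(x)$ is the $x'$-coordinate of the unique point of $E$ above $x$. On $E$, the cut (3.4) equals $\frac32(\psi'(x')-\sigma't')$.

Since $\sigma\ge1$, the affine map $x\mapsto x'(x)$ has Lipschitz constant at most $\sqrt2/\theta$. Thus the last term of (3.4) and its gradient are $O(N^{14(d-1)}/\theta)=o(K\eta)$ for bounded $x$. Property (P1) follows.

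*Step 3: Values of the cuts.* We call $p_0$ and the points $q_i,w_i,p_i$ *reference points*. A point $y$ is *near* a reference point $\bar y$ if their values of $x$ and of $u$ differ by $O(\theta)$.

The component of a reference point in any of the planes is either zero or $\gamma z_i$ for a cycle $i$ of that plane, with $\gamma\in\{-1,1,1-\eta,1-2\eta\}$. The first three values of $\gamma$ occur only at $p_{i-1}$, $q_i$ and $w_i$, respectively. In the last case we say that cycle $i$ is *pinned* at that point.

Let $y$ be near $\bar y$, and let $l$ be any cycle of the play. From (3.1), (3.3) and (3.4) we obtain four facts.

(F1) We have $a_l(y)=1-\xi_l(\bar y)+O(N^{-3})$. Hence $a_l(p_{i-1})<2$ for every cycle $i\ne l$. If $\bar y$ is not the starting point of a cycle, then $a_l(y)\le1+o(1)$.

(F2) If $\bar y\notin\{q_l,w_l\}$, then $\xi_l(\bar y)\le1-2\eta$. So $c_l$ and the inner cuts of cycle $l$ are at most $-(1-o(1))K\eta<0$ at $y$. If, in addition, $l$ is not pinned at $\bar y$, then $b_l(y)\le O(1)-\frac23N^2<0$.

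(F3) If $l$ is pinned at $\bar y$, then $a_l(y)$ and $b_l(y)$ both equal $u_l-u(\bar y)+o(\eta)$, because $\theta/\eta=o(\eta)$. These values are $o(\eta)$ for $\bar y\in\{p_l,q_{l+1}\}$ and negative otherwise.

(F4) Near $q_l$, we have $c_l=(2+o(1))K\eta$ and $b_l=4+o(1)$, while the inner cuts of cycle $l$ equal $(1+o(1))K\eta$. Near $w_l$, we have $b_l=2+o(1)$.

A plane is reused only after its floor has been deleted. Therefore, any older floor in the bundle during cycle $i$ belongs to a cycle that is pinned at $q_i$ and $w_i$. If that floor is still present when $b_i$ is chosen, its cycle is also pinned at $p_i$. By (F2) and (F3):

(∗) All cuts in the bundle that predate cycle $i$ are negative near $w_i$, and those still present when $b_i$ is chosen are negative at $p_i$. They are also negative near $q_i$, with the possible exception of $a_{i-1}$ and $b_{i-1}$, or of the initial cut if $i=1$.

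The initial cut is covered because it is negative wherever $u>0$.

*Step 4: The current points.* We show by induction on $i$ that the play follows the reference points. Assume that the current point is $p:=p_{i-1}$ and that the selector must keep $a_{i-1}$ and $b_{i-1}$. For $i=1$, the initial cut takes the place of this pair, and we put $z_0:=0$. In either case, $A_p$ is a positive combination of the cuts that must be kept.

*After $a_i$.* Let $q$ be the projection of $o$ determined by these cuts and $a_i$. At the points

$$q'=[x_i+z_i+\gamma(z_i+z_{i-1}),\,u_{i-1}-\gamma],\qquad\gamma\in\mathbb R,$$

the floor $a_i$ vanishes, and so does $a_{i-1}$ if $i>1$. By (3.2), some $\gamma=O(\epsilon)$ also gives $A_p(q')=0$. All cuts defining $q$ then vanish at $q'$, so $\|q-o\|\le\|q'-o\|$. Using $A_p(q)\le0$ and the identity

$$\|y-o\|^2=\|p-o\|^2+\|y-p\|^2-2A_p(y)/\epsilon_p,$$

we obtain

$$\|q-p\|^2+2|A_p(q)|/\epsilon_p\le\|q'-p\|^2=4+O(\epsilon).$$

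Thus $A_p(q)=O(\epsilon)$, and (3.2) gives $u(q)=u_{i-1}+O(\epsilon)$. Now $a_i(q)\le0$ implies $\xi_i(q)\ge1-O(\epsilon)$. Consequently,

$$\|q-q_i\|^2=\|q-p\|^2-4(\xi_i(q)+1)+4=O(\epsilon).$$

So $q$ is near $q_i$, and by (∗) it is the current point. It is strictly farther from $o$ than $p$, and $p$ satisfies all cuts of the bundle except $a_i$. Hence the selector must keep $a_i$.

*After $c_i$.* The cuts $a_i$ and $c_i$ vanish at $w_i$, and $A_{w_i}$ is a positive combination of them. By (∗), the current point is $w_i$.

*During the inner play.* Let $\mathcal I$ be the part of the bundle consisting of $c_i$, if it is still present, and the inner cuts of cycle $i$. Let $y\in E$ be the current point of $\mathcal I$ in the inner game. By (P2) for $d-1$, it is near $w_i$. The KKT conditions in $E$ give a representation

$$o-y=\pi_0\nabla a_i+\sum_{e\in\mathcal I}\pi_e\nabla e,\qquad\pi_0\in\mathbb R,\quad\pi_e\ge0,\quad\pi_ee(y)=0. \tag{3.5}$$

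We claim that $\pi_0>0$ in every such representation. Along the unit vector of the negative $t'$-axis, $a_i$ has slope zero and every $e\in\mathcal I$ has slope at least $K\beta$. The component of $o-y$ in this direction is $\theta(D'+t')=\beta/\epsilon_{w_i}+O(1)$. Hence

$$\sum_e\pi_e\le\frac{1/\epsilon_{w_i}+O(1)}{K}.$$

On the other hand, the $t$-component of (3.5) reads $\pi_0+\sum_e\pi_e=(D+t)/\sigma=1/\epsilon_{w_i}+O(1)$. This proves the claim.

Together with (∗), the claim shows that $y$ is the current point of the whole bundle. It also shows that every admissible selection keeps $a_i$ and induces an admissible selection in the inner game. So the inner strategy can be followed to its end, and $a_i$ must also be kept when $b_i$ is presented.

*After $b_i$.* The cuts $a_i$ and $b_i$ vanish at $p_i$, and $A_{p_i}$ is a positive combination of them. All other cuts of the bundle are negative there, by (∗) and (F2). Hence $p_i$ is the current point. The gradients of $a_i$ and $b_i$ are linearly independent, so both cuts must be kept. This completes the induction on $i$.

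All current points are near reference points, and the one near $q_1$ satisfies the initial cut. Since $u_N=o(1)$, this proves (P2).

*Step 5: The remaining properties.* For (P3), we apply (F1)–(F4) to the four kinds of presented cuts.

- The floor $a_i$ has the value $2$ at $p_{i-1}$. The other floors are smaller, and all remaining cuts are at most $o(1)$.
- The cut $c_i$ has the value $(2+o(1))K\eta$ at its contact point. All others are at most $(1+o(1))K\eta$.
- An inner cut of cycle $i$ is at least $\frac32\cdot1.9=2.85$ at its contact point, and it exceeds the other inner cuts of this cycle by induction. There, $c_i\le0$ because $t'\ge0$, and $b_i=2+o(1)$. All remaining cuts are at most $1+o(1)$.
- The cut $b_i$ has the value $2+o(1)$ at the final point of the inner play. There, the inner cuts of cycle $i$ are at most $\frac32\cdot1.1=1.65$ and $c_i\le0$. All remaining cuts are at most $1+o(1)$.

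The final point of the play is the point $p_i$ of the last cycle. No cycle starts there, so (F1)–(F3) give (P4).

For (P5), let $\chi_i$ be the number provided by the inner play of cycle $i$. This cycle has at least $N^{d-1-\chi_i}$ rounds. If there are $N$ cycles, take $\chi:=\max_i\chi_i$. Otherwise, the bundle at the end of the last inner play contains a floor from each of the $r$ planes. These floors were present throughout that play, so $\chi:=\chi_i+1$ works, where $i$ is the last cycle. □

### 3.2 Consequences for the bundle method

Throughout this subsection, $r\ge2$, $d\ge1$ and $M\le rd$ are positive integers, and

$$\alpha:=\frac{d+1-\lceil M/r\rceil}{64d^2}>0. \tag{3.6}$$

We first feed cuts into (S.1) and (S.4) without reference to a function.

**Lemma 3.2** *Let $n\ge2r+d$, and let $L^2/\delta$ be sufficiently large in terms of $n$ and $m$. Whatever choices of $\lambda^k$ and $R_k$ are made, one can supply affine functions $\ell_0,\dots,\ell_T$ one at a time such that the resulting points $y^0=0,y^1,\dots,y^{T+1}$ have the following properties.*

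*(a) $\ell_j(y^j)>\ell_i(y^j)$ for all distinct $i,j\le T$.*

*(b) $\ell_0(0)=0$, $\ell_j(y^j)>0$ for $1\le j\le T$, and $\ell_j(y^{T+1})<0$ for $j\le T$.*

*(c) $\|\nabla\ell_j\|\le L/2$ for $j\le T$, and $\zeta_k\le-\delta/m$ for $1\le k\le T+1$.*

*(d) If $|J_k|\le M$ for all $k\le T+1$, then $T\ge\frac12(L^2/\delta)^\alpha$.*

*Proof* Put

$$N:=\lfloor(L^2/\delta)^{1/(64d^2)}\rfloor,\quad\sigma:=N^{14d+1},\quad D:=\sigma N^{18d^2},\quad\omega:=\tfrac23(D+1).$$

We work in the coordinates of Proposition 3.1, with the proximal center at $\hat y:=(0,1)$, and translate and rescale at the end.

Supply $\ell_0:=(D+1)(t-1)=-\frac32\omega(1-t)$. The first trial point is $\hat y-\nabla\ell_0=o$. All further functions have the form $\ell_0+\omega e$. First take $e=-2\sigma t$, and then let $e$ run through the cuts presented by the adversary.

Let $y$ be a current point of the game. The last coordinate shows that every representation $o-y=\omega\sum_e\lambda_e\nabla e$ with $\lambda_e\ge0$ satisfies

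$$\sum_e\lambda_e\le\frac{D+1}{\omega\sigma}<1.$$

Give the remaining weight to $\ell_0$. The KKT conditions of the projection then become those of the proximal subproblem. Hence $y$ is the trial point, the model value is $\ell_0(y)$, and every optimal multiplier has a positive entry for $\ell_0$. Each choice in (S.4) therefore keeps $\ell_0$ and is admissible in the game. Thus $T-1$ is the number of rounds, and $y^{T+1}$ is the final point.

By (P1), all cuts $e$ are negative at $\hat y$. At $o$, the initial cut equals $2\sigma D$, whereas the presented ones equal $\sigma D+O(N^{14d})$. Together with (P2) and (P3), this gives (a).

At $o$ we have $\ell_1=\omega\big(2\sigma D-\frac32(D+1)\big)>0$. At all later trial points, $\ell_0=-(\frac32-o(1))\omega$. So (b) follows from (P2)–(P4). All model values are at most $-\omega$, and all gradients have norm $O(\omega\sigma)$.

Now replace every $\ell$ by $y\mapsto\tau^2\ell(\hat y+y/\tau)$, where $\tau^2\omega=\delta/m$. This moves the center to the origin and leaves the multipliers unchanged. The model values become at most $-\delta/m$. The squared norms of the gradients become

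$$O(\delta\omega\sigma^2/m)=O(\delta N^{18d^2+42d+3}/m)\le\delta N^{64d^2}/4\le L^2/4 .$$

This proves (c).

Finally, every bundle contains $\ell_0$. Under the assumption of (d), property (P5) gives $\chi r+1\le M$, that is, $\chi\le\lceil M/r\rceil-1$. Hence $T\ge N^{d+1-\lceil M/r\rceil}$, which implies (d). □

The main lower bound now follows by interpolation.

**Theorem 3.3** *Let $n\ge2r+d$, and let $L^2/\delta$ be sufficiently large in terms of $n$ and $m$. For every selection rule of size $M\le rd$, there is a uniformly convex function $\phi:\mathbb R^n\to\mathbb R$ on which Algorithm 2.1 computes only subgradients of norm at most $L$ and takes at least*

$$\tfrac12\,(L^2/\delta)^{\alpha}$$

*null steps. This holds for every choice of subgradients. The function and its modulus of convexity may depend on the rule and on all parameters.*

*Proof* Apply Lemma 3.2 to the choices made by the rule. On data not coming from a convex function, let the rule keep all cuts; the next sentences show that such data do not occur. Define

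$$\phi(y):=\max_{j\le T}\Big\{\ell_j(y)+\frac\rho2\|y-y^j\|^2\Big\}.$$

By (a), for sufficiently small $\rho\in(0,\frac13]$ only the $j$th term is active at $y^j$. So $\phi$ is differentiable there, and its cut is $\ell_j$. By (b) and (c), $\phi(0)=0$ and the iterations $1,\dots,T$ are null steps. The rule is deterministic, so it repeats its choices on $\phi$, and (d) applies.

On the ball of radius $L$ about the origin, all subgradients of $\phi$ have norm at most $L/2+3\rho L/2\le L$. By (S.1) and induction, the trial points never leave this ball. □

With $g=\phi$, $h=0$ and $x^0=0$, this is the first call of DCBA on a program satisfying [7, Assumption 3.2].

**Corollary 3.4** *Let $n\ge8$. If $M\le n^2/8-2$, the conclusion of Theorem 3.3 holds with $\alpha\ge1/(64n^2)$. If $n\le M\le n^2/16-1$, it holds with $\alpha\ge n/(4096M)$.*

*Proof* Take $r:=\lfloor n/4\rfloor$, so that $r(n-2r)\ge(n^2-9)/8$. For the first claim, take $d:=n-2r$.

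For the second claim, let $F:=\lceil M/r\rceil$ and $d:=2F-1$. Since $2M\le r(n-2r)$, we have $d\le n-2r$. Then (3.6) gives $\alpha\ge1/(256F)$, and $F\le2M/r\le16M/n$. □

For $n\ge11$, this includes the rule of [7]. Because DCBA discards its bundle after every serious step, it can be made to pay this price in each outer iteration.

**Theorem 3.5** *Let $n\ge2r+d+1$ and $\Delta\ge2\delta$, and let $L^2/\delta$ be sufficiently large in terms of $n$ and $m$. For every selection rule of size $M\le rd$, there are a polyhedral convex function $g$, a linear function $h$ and a subgradient oracle with the following properties. The function $f=g-h$ is $L$-Lipschitz, $f(0)-\min f=\Delta$, and DCBA started at $0$ takes at least*

$$\frac{\mu\Delta}{4\delta}\Big(\frac{L^2}{\delta}\Big)^{\alpha}$$

*null steps in total, for all stepsizes satisfying (2.1).*

*Proof* Write the variables as $(y,\vartheta)\in\mathbb R^{n-1}\times\mathbb R$. Apply Lemma 3.2 in $\mathbb R^{n-1}$, showing the rule the functions $\ell_j(y)-\sqrt\delta\,\vartheta$. The extra term changes $\Theta$ only by a constant. Define

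$$\phi_0:=\max\{0,\ell_0,\dots,\ell_T\},\qquad g:=\phi_0(y)+\max\{0,\sqrt\delta\,\vartheta-\Delta\},\qquad h:=\sqrt\delta\,\vartheta .$$

At $y=0$, let the oracle use the subgradient $\nabla\ell_0$ of $\phi_0$. The stated properties of $f$ follow from (a)–(c).

Consider a call at a point $(0,\vartheta_l)$ with $\sqrt\delta\,\vartheta_l+\delta<\Delta$. For $k\le T+1$, its trial directions are $(y^k,\sqrt\delta)$ and its model values are $\zeta_k-\delta$. These iterations are null steps, because

$$\phi_0(y^k)-\delta\ge-\delta>m(\zeta_k-\delta).$$

By (b), the cut of $\phi_0$ at $y^{T+1}$ is the zero function. The next direction is therefore $(0,\sqrt\delta)$, with model value $-\delta$. It does not meet the termination test, and it gives a serious step.

A stepsize $\tau_l$ lowers $f$ by at most $\tau_l\delta$, so (2.1) forces $\tau_l\le1/\mu$. By induction, the call above is repeated for all $l\ge0$ with $l\delta/\mu+\delta<\Delta$. There are at least $\mu\Delta/(2\delta)$ such indices, and (d) completes the proof. □

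This function $g$ is not uniformly convex. However, every convex subproblem attains its minimum, which is the purpose of that assumption in [7].

## 4 A selection rule with quadratically many cuts

The construction in Sect. 3 suggests keeping $O(n)$ cuts for each of $O(n)$ nested time scales. We now show that this suffices for every convex function.

In this section, $\lambda^k$ is always chosen with at most $n+1$ positive entries, and ties are broken in a fixed way. Set $C:=36(n+1)^3$. For $P>0$ and a probability vector $\nu$, let $V_P(\nu)$ be the largest absolute determinant of $n+1$ columns taken from

$$\nu_j\binom{s^j}{1}\quad(j\in\operatorname{supp}\nu),\qquad\sqrt P\binom{\mathbf e_i}{0}\quad(i=1,\dots,n), \tag{4.1}$$

where $\mathbf e_i$ are the unit vectors.

**Lemma 4.1** *For every probability vector $\nu$, there is a probability vector $\nu'$ supported on at most $2n+2$ elements of $\operatorname{supp}\nu$ such that $V_P(\nu')\ge V_P(\nu)$ and $\Theta(\nu')\ge\Theta(\nu)$.*

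*Proof* Freeze the at most $n+1$ entries that occur in a maximal determinant. Over the other entries of the support, maximize $\sum_j\nu'_j\ell_j(0)$ subject to $\nu'\ge0$, $\sum_j\nu_j'=1$ and $s(\nu')=s(\nu)$. An optimal vertex has at most $n+1$ positive free entries. □

We call $\nu'$ a *$P$-compression* of $\nu$.

The rule maintains an ordered list of *records* $(k_1,k_2,k_3,\nu)$, where $k_1<k_2\le k_3$ are iteration indices and $\nu$ is a probability vector. The *scale* of a record is $P:=(v_{k_2}-v_{k_1})/C$, which is positive by Lemma 2.3. Initially the list is empty, and $R_1:=\{0\}$.

**Algorithm 4.2** (Selection in null step $k\ge2$)

(S.1) Find the first record that satisfies one of the conditions

- (A) $G_{k-1}<G_{k_1}/2$,
- (B) $v_k>v_{k_2}+P$,
- (C) $\lambda_j^k=0$ for all $j\in[k_1,k_3)$.

(S.2) If there is none, append $(k-1,k,k,\lambda^k)$. Otherwise, delete all later records and replace the record found according to the first condition that holds:

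- in case (A), by $(k-1,k,k,\lambda^k)$;
- in case (B), by $(k_1,k,k,\lambda^k)$;
- in case (C), by $(k_1,k_2,k,\nu')$, where $\nu'$ is a $P$-compression of $(n\nu+\lambda^k)/(n+1)$.

(S.3) Let $R_k$ be the union of $\operatorname{supp}\lambda^k$ and the supports of all vectors $\nu$ in the list.

The rule uses neither $L$ nor $\delta$. After null step $k$, the list has the following properties.

(I1) The intervals $[k_1,k_3)$ are pairwise disjoint, and each of them meets $\operatorname{supp}\lambda^k$.

(I2) Every record satisfies $G_j\ge G_{k_1}/2$ for $k_1\le j<k$.

(I3) Every record satisfies $\Theta(\nu)\ge v_{k_2}$, and $\operatorname{supp}\nu\subseteq J_j$ for $k_3\le j\le k+1$.

These follow by induction on $k$. For (I1), the unchanged records fail (C) and have $k_3\le k-1$. The interval of the last record is either $\{k-1\}$ or an extension of its old interval up to $k-1$, and $\lambda^k_{k-1}>0$ by Lemma 2.3. Property (I2) is enforced by (A). Property (I3) follows from (S.3), Lemma 4.1 and the concavity of $\Theta$.

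By (I1), there are at most $n+1$ records. Hence the rule has size

$$(n+1)(2n+2)+(n+1)+1=2n^2+5n+4 .$$

**Lemma 4.3** *In case (C) of Algorithm 4.2, we have $V_P(\nu')\ge2V_P(\nu)$.*

*Proof* By (2.2),

$$\sum_j\lambda_j^ke_{jk_1}\ge v_k-v_{k_1}\ge CP.$$

Indices $j<k_1$ in $\operatorname{supp}\lambda^k$ belong to $J_{k_1}$, so their terms are nonpositive. Indices in $[k_1,k_3)$ do not occur. All other indices satisfy $e_{jk_1}\le G_{k_1}\le2G_j$, by (I2) and the failure of (A). Hence some $j\in[k_3,k)$ has

$$\lambda_j^kG_j\ge\frac{CP}{2(n+1)}=18(n+1)^2P. \tag{4.2}$$

Since (B) fails, (I3) and (2.2) give

$$\sum_i\nu_i|e_{iq}|+\tfrac12\|s(\nu)+y^q\|^2=v_q-\Theta(\nu)\le P\qquad\text{for }q\in\{j,k\}.$$

Thus $\nu_ie_{ij}$ and $\nu_ie_{ik}$ lie in $[-P,0]$, and $\|y^j-y^k\|\le3\sqrt P$. Consider the linear functional

$$\Lambda(s,\gamma):=s^T(y^j-y^k)-\gamma(\zeta_j-\zeta_k).$$

It satisfies $\Lambda(s^i,1)=e_{ij}-e_{ik}$. So its absolute value is at most $3P$ on every column (4.1), while its value on $\lambda_j^k(s^j,1)$ is $\lambda_j^kG_j$.

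Expand $\lambda_j^k(s^j,1)$ in a basis of columns attaining $V_P(\nu)>0$. By (4.2), some coefficient has modulus at least $6(n+1)$. Exchanging the corresponding column for $\lambda_j^k(s^j,1)$ multiplies the absolute determinant by at least this number. Passing to the weights $(n\nu+\lambda^k)/(n+1)$ then multiplies it by at least

$$\Big(\frac n{n+1}\Big)^n\frac1{n+1}\ge\frac1{3(n+1)}.$$

The compression does not decrease $V_P$. □

**Theorem 4.4** *Algorithm 4.2 is a selection rule of size $2n^2+5n+4$. With this rule, Algorithm 2.1 takes*

$$O\big(\log^{3n+3}(2+L^2/\delta)\big)$$

*null steps on every convex function for which the computed subgradients have norm at most $L$. The constant depends only on $n$ and $m$.*

*Proof* Put $H:=\log(2+L^2/\delta)$. Fix a position in the list, and count the replacements at this position between its creation and its deletion.

Each replacement of type (A) at least halves $G_{k_1}$. By Lemma 2.3, there are $O(H)$ of them.

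As long as no replacement of type (A) occurs, each one of type (B) multiplies $P$ by more than $1+1/C$. Lemma 2.3 gives

$$\frac{(1-m)^2\delta^2}{8L^2}\le CP\le\frac{L^2}2. \tag{4.3}$$

So every such stretch contains $O(H)$ replacements of type (B).

In a stretch of replacements of type (C) only, $P$ is constant. At its beginning, $\nu$ has an entry of at least $1/(n+1)$, and hence $V_P(\nu)\ge P^{n/2}/(n+1)$. Multiplying the last row by $L$ and using Hadamard's inequality shows that always $V_P(\nu)\le2^{(n+1)/2}L^n$. By Lemma 4.3 and (4.3), the stretch contains $O(H)$ replacements.

Altogether, a position undergoes at most $Q=O(H^3)$ replacements before it is deleted. Associate with the list the tuple of the current replacement counts of its positions. Each null step $k\ge2$ either appends a zero, or increases one entry and removes the later ones. The tuple therefore increases strictly in the lexicographic order. There are at most $(Q+2)^{n+1}$ tuples of length at most $n+1$ with entries in $\{0,\dots,Q\}$, and the claim follows. □

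**Corollary 4.5** *Let $f(x^0)-\inf f\le\Delta$, and let all subgradients computed by Algorithm 2.1 have norm at most $L$. Then DCBA with Algorithm 4.2 terminates after*

$$O\Big(\Big(1+\frac{\Delta}{\mu\delta}\Big)\log^{3n+3}(2+L^2/\delta)\Big)$$

*subgradient evaluations, where the constant depends only on $n$ and $m$.*

*Proof* By (2.1), every serious step lowers $f$ by at least $\mu\delta$. So there are at most $1+\Delta/(\mu\delta)$ calls, and Theorem 4.4 applies to each of them. □

## 5 Concluding remarks

Let $M^*(n)$ be the smallest size of a selection rule whose worst-case number of consecutive null steps is polylogarithmic in $L^2/\delta$. For $n\ge8$, we have shown that

$$\frac{n^2}8-2<M^*(n)\le2n^2+5n+4 .$$

With the larger number of cuts, the $O(1/\delta)$ bound on the outer iterations of DCBA extends, up to logarithmic factors, to its subgradient evaluations. With at most $(n-1)^2/8-2$ cuts and $n\ge9$, Theorem 3.5 excludes this for every selection rule.

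These are worst-case statements for fixed $n$ and $\delta\to0$. The constants and exponents have not been optimized, and we make no claim about the practical speed of Algorithm 4.2. The lower bound uses that the rule is deterministic, that the proximal parameter is fixed, and that cuts are not aggregated. The last restriction may well matter, since a single average of several floors can carry information about all their planes. Whether aggregation or randomization lowers the threshold to $O(n)$ remains open.
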